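\documentclass{autart}
\usepackage{mathtools,amssymb,bm}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\T}{\intercal}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\newtheorem{rmk}[thm]{Remark}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Polynomial-Time Eigenvalue Estimation, up to an Affine Map, in Networks of Unknown Generic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the observable eigenvalues of a network of identical linear agents can be recovered from one scalar output trajectory without a model of the agents. The order $d\ge2$ of the $n$ agents, their dynamics, their coupling, the sensor and the initial state are all unknown, and the graph may be weighted and directed. If the graph has at least four distinct observable eigenvalues, then for generic agents, sensor and initial state, $2nd$ samples determine these eigenvalues up to a common affine map. This ambiguity is unavoidable, and four cannot be replaced by three. Our main result is a polynomial-time algorithm for this task. For each such graph whose eigenvalue gaps and observability margin are at worst exponentially small, it succeeds outside an exponentially small set of bounded parameters, using polynomially many correct bits per sample. It finds integer relations among the poles of the output by lattice reduction, and groups the poles by the symmetries of these relations. We also treat continuous time, and prove identifiability results for structured agents on large generic spectra and for analytic agents near a stable equilibrium with generic linearization.
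\end{abstract}

\begin{keyword}
Multiagent networks; eigenvalue estimation; blind identification; lattice reduction; monodromy
\end{keyword}

\end{frontmatter}

\section{Introduction}

The eigenvalues of a graph matrix govern connectivity, diffusion and synchronization in a network; see, e.g., \citet{Fiedler73,Chung97,Pecora98}. They can also be inferred from measurements at very few nodes. These measurements, however, mix the graph with the internal dynamics of the agents, and a network whose wiring is hidden seldom comes with an accurate model of its units. It is therefore natural to ask whether the data alone can separate the two.

Existing methods for spectral identification take the agent model as given. \citet{Franceschelli13} prescribe the local interaction rule. \citet{Mauroy17,Mauroy17b} estimate the poles of the network and map them to Laplacian eigenvalues through the known transfer function of one agent, and \citet{Gulina22} extend this to vector-valued coupling. Our starting point is the work of \citet{Hayhoe20}, who recover the observable eigenvalues of an arbitrary graph matrix from $2n$ samples of one output, without knowing which agents are measured. For agents of order greater than one, they assume a known state matrix, a known sensor, identity coupling, and initial states proportional to a known vector. In the other direction, unknown identical subsystems can be identified when the topology is available \citep{Yu17}, and \citet{Kojima12} identify both from internal signals and partial structural information. We know of no earlier guarantee for a single scalar output when the graph and the agents are both unknown.

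Several works are closer to our techniques. For coupling of rank one, our problem is an instance of the homogeneous bivariate decomposition of \citet{Gathen95}. The use of lattice reduction \citep{LLL82} on random instances of combinatorial problems goes back to \citet{Lagarias85} and \citet{Frieze86}. It was applied to power sums of roots by \citet{Hoeij02} in order to group polynomial factors, and to unlabeled distances by \citet{Connelly20}. The usual probabilistic analysis shows that there are no accidental integer relations. That route is closed here, because a fixed graph can impose many exact and approximate relations of its own. We show instead that all small approximate relations share certain symmetries. This is a doubling inequality for algebraic functions. General inequalities of this kind depend on the degree of the function \citep{Friedland17}, which here can be exponential. Wronskians avoid a similar loss for sums of radicals \citep{Kayal12}; see also \citet{Binyamini26}. Our argument uses the classical associated curves of a holomorphic curve \citep[Ch.~2]{Griffiths78}.

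In this paper we prove that a model of the agents is generically unnecessary. Fix any graph matrix with at least four distinct observable eigenvalues. For generic agents of order $d\ge2$, sensor and initial state, $2nd$ samples determine $d$ and these eigenvalues up to an affine map (Theorem~\ref{thm:id}). Under the quantitative conditions of Assumption~\ref{ass:L}, and outside an exponentially small set of bounded parameters, they can be computed from samples with exponentially small errors, in time polynomial in both $n$ and $d$ (Theorem~\ref{thm:alg}). The graph is not assumed to be random or generic in either result.

Section~\ref{sec:bg} sets up the model, and Section~\ref{sec:lap} explains the idea for Laplacian dynamics. Sections~\ref{sec:dt} and~\ref{sec:ct} contain the results in discrete and continuous time. Section~\ref{sec:ex} gives examples that delimit them, and Section~\ref{sec:conc} concludes. The proofs are collected in the appendix.

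\section{Background and Notation}\label{sec:bg}

\begin{table}[ht]
\centering
\begin{tabular}{c|l}
Symbol & Meaning\\ \hline
$n,\ d$ & number and order of the agents\\
$m$ & number of distinct observable eigenvalues\\
$\e_i$ & $i$-th standard basis vector\\
$\otimes$ & Kronecker product\\
$P(z,\lambda)$ & $\det(zI_d-A-\lambda K)$\\
$\Z_i$ & roots of $P(\cdot,\lambda_i)$\\
$s_i$ & $\tr A+\lambda_i\tr K$\\
$\|\cdot\|$ & Euclidean or spectral norm
\end{tabular}
\end{table}

Let $G=[g_{ij}]\in\R^{n\times n}$ be a graph matrix. We consider
\begin{equation}\label{eq:sys}
\begin{split}
\x_i[k+1]&=A\x_i[k]+\sum_{j=1}^n g_{ij}K\x_j[k],\\
y[k]&=\sum_{i=1}^n c_i\,\bg^\T\x_i[k],
\end{split}
\end{equation}
where $\x_i\in\R^d$ and $K=BC^\T$, with $B,C\in\R^{d\times r}$ and $1\le r\le d$. Equivalently,
\[
y[k]=(\bc\otimes\bg)^\T M^k\x_0,\qquad M\coloneqq I_n\otimes A+G\otimes K,
\]
where $\x_0\in\R^{nd}$. The \emph{parameters} are $\theta\coloneqq(A,B,C,\bg,\x_0)$. For fixed $G,\bc,d,r$, a property holds \emph{generically} if it holds outside the zero set of a nonzero polynomial in $\theta$. The observer knows an upper bound $T\ge nd$, and does not know $G$, $\bc$, $n$, $d$, $r$ or $\theta$.

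Let $\prod_{i=1}^m(\lambda-\lambda_i)^{\nu_i}$, with distinct $\lambda_i$, be the monic polynomial $f$ of least degree such that $\bc^\T f(G)=0$, and let $n_o$ be its degree. The $\lambda_i$ are the \emph{observable eigenvalues}. We call $\Z_i$ the $i$-th \emph{block}, and its elements \emph{poles}.

For real $a\neq0$ and $b$, the substitution
\[
(G,A,K)\mapsto\bigl(aG+bI_n,\ A-(b/a)K,\ K/a\bigr)
\]
leaves $M$ unchanged. Hence the eigenvalues can be recovered at best up to an affine map. When $\tr K\ne0$, the block sums $s_1,\dots,s_m$ are such an affine image, and our goal is to find them.

\section{Laplacian Dynamics with Unknown Agents}\label{sec:lap}

Suppose first that $G$ is the Laplacian of a connected undirected graph with positive weights, and that a single agent is measured. Diagonalizing $G$ splits $M$ into the matrices $A+\lambda K$, one for each eigenvalue $\lambda$. A Hankel matrix of outputs therefore reveals, generically, the set $\Z\coloneqq\Z_1\cup\dots\cup\Z_m$. If the agent were known, we could solve $P(z,\lambda)=0$ for $\lambda$ at each pole. As it is unknown, we must decide which poles belong together.

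The blocks obey a constraint that involves neither the agent nor the graph. For a finite collection $\mathcal S$ of complex numbers, let $p_1(\mathcal S)$ be its sum and $p_2(\mathcal S)$ its sum of squares. Define the $4\times4$ determinant
\begin{equation}\label{eq:Delta}
\Delta(\mathcal S_1,\dots,\mathcal S_4)\coloneqq
\det\bigl[\,1\ \ p_1(\mathcal S_l)\ \ p_1(\mathcal S_l)^2\ \ p_2(\mathcal S_l)\,\bigr]_{l=1}^4 .
\end{equation}
Since $p_j(\Z_i)=\tr(A+\lambda_iK)^j$, on four blocks each column lists the values of a polynomial of degree at most two in $\lambda_i$. The columns thus lie in a space of dimension three, and
\begin{equation}\label{eq:rel}
\Delta(\Z_i,\Z_j,\Z_k,\Z_l)=0 .
\end{equation}
This identity holds for every graph matrix and every agent. We will see that it generically singles out the blocks, with the following consequence.

\begin{thm}\label{thm:lap}
Let $G$ be as above, let $\bc=\e_j$, and suppose that some node is at least three edges away from node $j$. Let $d\ge2$, and suppose it is known that $\tr K<0$. For generic parameters, $(y[k])_{k=0}^{2T-1}$ determines the ratios $\lambda_i/\max_l\lambda_l$ of the observable eigenvalues.
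\end{thm}
\begin{pf}
For $k\le3$, the row $\e_j^\T G^k$ is nonzero at the nodes at distance $k$ from $j$ and zero at more distant nodes. Hence $m=n_o\ge4$, and Theorem~\ref{thm:id} below gives the $s_i$. The eigenvalue $0$ is observable and has the largest block sum, so the ratios are $(s_{\max}-s_i)/(s_{\max}-s_{\min})$. \qed
\end{pf}

\section{Blind Spectral Estimation for Discrete-Time Dynamics}\label{sec:dt}

From now on $G$ is any real matrix, not necessarily diagonalizable. Let $Y_k\coloneqq[\,y[a+b]\,]_{a,b=0}^{k-1}$, and let
\[
\chi(z)\coloneqq\prod_{i=1}^mP(z,\lambda_i)^{\nu_i}=z^{n_od}+\sum_{k<n_od}\alpha_kz^k .
\]
The first step is the Hankel computation used by \citet{Hayhoe20}, applied to $M$.

\begin{lem}\label{lem:poles}
Let $m,d\ge2$. For generic parameters, $\Z$ consists of $N\coloneqq md$ distinct numbers, $\tr K\neq0$, and $n_od$ is the largest $k\le T$ with $\det Y_k\ne0$. Moreover,
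\[
(\alpha_k)_{k<n_od}=-Y_{n_od}^{-1}\,\bigl(y[n_od+k]\bigr)_{k<n_od}.
\]
\end{lem}
\begin{pf}
See Appendix~\ref{app:poles}.
\end{pf}

Call a partition of $\Z$ \emph{consistent} if its parts have a common size $d'\ge2$ and $\Delta$ vanishes on any four of them.

\begin{thm}\label{thm:id}
Fix $G$ and $\bc$ with $m\ge4$, and fix $d\ge2$ and $r$. For generic parameters, the partition into blocks is the only consistent partition with $d'\le d$. Hence $(y[k])_{k=0}^{2T-1}$ determines $d$, $m$ and $s_1,\dots,s_m$, by selection of the consistent partition with the smallest parts.
\end{thm}
\begin{pf}
See Appendix~\ref{app:id}.
\end{pf}

The competing models need not be generic. Any complex agent of order $2\le d'\le d$ whose blocks partition $\Z$ satisfies \eqref{eq:rel}. It therefore has order $d$ and the same blocks, and its graph eigenvalues are an affine image of the $\lambda_i$.

\begin{rmk}
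The information $d\ge2$ cannot come from the data, since scalar agents on the graph matrix $M$ produce the same output. If $d=1$, the poles already are the $s_i$. Note also that $P$ has degree at most $r$ in $\lambda$. When $m>r$, interpolating the polynomials $\prod_{\zeta\in\Z_i}(z-\zeta)$ at the nodes $s_i$ recovers $P$ in the same affine coordinate, and with it the master stability function of \citet{Pecora98}.
\end{rmk}

\subsection{A Polynomial-Time Algorithm}

Theorem~\ref{thm:id} suggests a search over exponentially many partitions, with exact data. We now remove both requirements. The size of an instance is measured by an integer $L$.

\begin{assum}\label{ass:L}
We have $nd\le T\le L$, and the entries of $G$ and $\bc$ have modulus at most $2^L$. The observable eigenvalues satisfy $|\lambda_i-\lambda_j|\ge2^{-L}$ for $i\ne j$. The matrix with rows $\bc^\T G^k$, $0\le k<n_o$, has least singular value at least $2^{-L}$.
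\end{assum}

For integer $G$ and $\bc$, this holds with $L$ polynomial in $T$ and their bit length, by root separation for integer polynomials and the integrality of Gram determinants.

The algorithm uses a threshold $\vartheta=2^{-L^{a_1}}$ and a scale $\Lambda=2^{L^{a_2}}$. We identify a polynomial $Q$ of degree at most four in $N$ variables with its vector of $q\coloneqq\binom{N+4}{4}$ coefficients. Thus $Q(\z)=Q^\T\bv(\z)$, where $\bv(\z)$ lists the monomials. We write $\z^{uu'}$ for $\z$ with entries $u$ and $u'$ exchanged.

\begin{enumerate}
\item \emph{Poles.} Approximate $\chi$ as in Lemma~\ref{lem:poles}, and approximate its distinct roots $\z=(z_1,\dots,z_N)$, in any order.
\item \emph{Relations.} For $a=1,\dots,q$, append to $\e_a\in\R^q$ two integers within distance $1$ of $\Lambda\operatorname{Re}v_a(\z)$ and $\Lambda\operatorname{Im}v_a(\z)$. Compute an LLL-reduced basis $\bb_1,\dots,\bb_q$ of the lattice generated by these vectors, with Gram--Schmidt vectors $\bb_j^*$. Let $J$ be the largest index with $\|\bb_J^*\|\le42N^4$. For $j\le J$, let $Q_j$ consist of the first $q$ entries of $\bb_j$.
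\item \emph{Symmetries.} Evaluate each $|Q_j(\z^{uu'})|$ with error less than $\vartheta$. Join $u$ and $u'$ if all $J$ computed values are at most $2\vartheta$. Return the connected components and the sum of the poles in each.
\end{enumerate}

We can now state our main result.

\begin{thm}\label{thm:alg}
There are absolute constants $a_1,a_2,a_3$ with the following property. Fix $G,\bc,d,r,T$ satisfying Assumption~\ref{ass:L}, with $m\ge4$ and $d\ge2$. Consider parameters $\theta$ with entries in $[-2^L,2^L]$, outside an exceptional set of Lebesgue measure at most $2^{-L}$. Given $L$ and the samples $(y[k])_{k=0}^{2T-1}$, with arbitrary errors of size at most $2^{-L^{a_3}}$, the algorithm returns the partition into blocks, and hence $d$ and $m$. It gives every $s_i$, and every ratio
\[
\frac{\lambda_i-\lambda_k}{\lambda_j-\lambda_k}=\frac{s_i-s_k}{s_j-s_k}\qquad(j\neq k),
\]
to within $2^{-L}$. The number of bit operations is polynomial in $L$.
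\end{thm}
\begin{pf}
See Appendices~\ref{app:prop} and~\ref{app:alg}.
\end{pf}

The $Q_j$ generate all relations \eqref{eq:rel}, and an exchange between two blocks violates one of these. The difficult part is to show that enough exchanges within a block pass the test, whatever other relations were found. Such exchanges are realized by moving one entry of $A$ around loops in $\C$. We prove that approximate relations survive this continuation with only a polynomial loss in the number of bits.

\begin{rmk}
If $\theta$ has a density bounded by $2^{L/2}$ and supported in the cube, the algorithm succeeds with probability at least $1-2^{-L/2}$. This covers an arbitrary system after an exponentially small random perturbation of $\theta$, with $G$ and $\bc$ unperturbed. The exponents produced by our proof are large, and we make no claim of numerical practicality.
\end{rmk}

\subsection{Network of Structured Agents}

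An agent with exact structure, such as a double integrator, may lie in the exceptional set of Theorem~\ref{thm:id}. If $d$ is known and the network is large, genericity can be moved from the agent to the spectrum. Call $(A,K)$ \emph{admissible} if $\lambda\mapsto P(\cdot,\lambda)$ is injective on $\C$ and no number is a root of $P(\cdot,\lambda)$ for all $\lambda$. Given the second condition, the first holds whenever $\tr K\ne0$ or $K$ has rank one. In particular, every agent with $K=I_d$, as in \citet{Hayhoe20}, is admissible.

\begin{thm}\label{thm:struct}
Let $(A,K)$ be admissible and $m\ge d(d+3)+3$. Suppose that the nonzero $\lambda_i$ are algebraically independent over the field generated by the entries of $A$ and $K$. If an admissible complex pair $(A',K')$ of order $d$ and numbers $\mu_1,\dots,\mu_m$ satisfy
\[
\prod_{l=1}^m\det(zI_d-A'-\mu_lK')=\prod_{i=1}^mP(z,\lambda_i),
\]
then, after reordering, $\lambda_i=a\mu_i+b$ for some $a\ne0$ and $b$.
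\end{thm}
\begin{pf}
See Appendix~\ref{app:struct}.
\end{pf}

The independence condition holds for almost every choice of the nonzero eigenvalues. The polynomial on the right is available from the output when $n_o=m$ and $Y_{md}$ is invertible. This theorem asserts uniqueness only.

\section{Continuous-Time Dynamics}\label{sec:ct}

The grouping of the poles does not depend on how they were obtained. In continuous time, only the first step changes.

\subsection{Network of Linear Agents}

Let $\dot\x=M\x$ and $y=(\bc\otimes\bg)^\T\x$, and sample $y_k\coloneqq y(k\tau)$ with a known period $\tau>0$.

\begin{cor}\label{cor:ct}
Theorem~\ref{thm:id} holds for $(y_k)_{k=0}^{2T-1}$, for generic parameters such that $\tau|\operatorname{Im}z|<\pi$ for all $z\in\Z$. If $2^{-L}\le\tau\le2^L$, Theorem~\ref{thm:alg} holds for the nonexceptional parameters with $\tau\|M\|\le1$. In both cases each computed root $\zeta$ is replaced by $\log(\zeta)/\tau$.
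\end{cor}
\begin{pf}
See Appendix~\ref{app:ct}.
\end{pf}

\subsection{Network of Nonlinear Agents}

Consider now
\[
\dot\x_i=f(\x_i)+\sum_{j=1}^ng_{ij}h(\x_j),\qquad y=\sum_{i=1}^nc_i\psi(\x_i),
\]
where $f,h,\psi$ are unknown real-analytic maps vanishing at the origin. Put $A=Df(0)$, $BC^\T=Dh(0)$ and $\bg=\nabla\psi(0)$. As in the Koopman approach of \citet{Mauroy17}, the poles of the linearization can be read from the nonlinear output.

\begin{cor}\label{cor:nl}
Let $G$ be diagonalizable with spectrum $\{\lambda_1,\dots,\lambda_m\}$, where $m\ge4$, and let $d\ge2$. Suppose that $M$ is Hurwitz and that $(A,B,C,\bg)$ lies outside a set of measure zero depending only on $G,\bc,d,r$. Then, for almost every initial state in the basin of the origin, the exact signal $(y(t))_{t\ge0}$ determines $d$, $m$ and $s_1,\dots,s_m$.
\end{cor}
\begin{pf}
See Appendix~\ref{app:ct}.
\end{pf}

\section{Examples}\label{sec:ex}

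We first show that three eigenvalues do not suffice, even generically.

\begin{prop}\label{prop:three}
Suppose that $m=n_o=3$ and that the $\lambda_i$ are real. For every $d\ge2$ and $r$, there is a nonempty open set of parameters on which the output of \eqref{eq:sys} is also produced by another real network of three agents of order $d$, with unrestricted coupling rank, whose three observable eigenvalues are not an affine image of the $\lambda_i$.
\end{prop}
\begin{pf}
See Appendix~\ref{app:three}.
\end{pf}

Next, the exceptional set in Theorem~\ref{thm:id} can contain agents with distinct poles. Give the three perfect matchings of the complete graph on four nodes the weights $5/2$, $3$ and $9/2$. The Laplacian eigenvalues are $0,11,14,15$, and all are observable from any node. With
\[
A=\begin{bmatrix}25&-24\\1&0\end{bmatrix},\qquad K=\begin{bmatrix}-1&0\\0&0\end{bmatrix},
\]
the blocks are $\{1,24\}$, $\{2,12\}$, $\{3,8\}$, $\{4,6\}$. The agent $A'=0$, $K'=\diag(1,2)$ produces the same poles from the eigenvalues $1,3,4,12$. The two spectra have consecutive gaps $(11,3,1)$ and $(2,1,8)$, so they are not affinely related. By Theorem~\ref{thm:id}, almost every perturbation of the agent removes this ambiguity.

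Finally, exponentially small errors are necessary even when the agent is known. Let $G$ be $\epsilon$ times the adjacency matrix of a path measured at one end, and add a self-loop of weight $3\epsilon$ at the other end. This creates one eigenvalue of size at least $3\epsilon$, while all other eigenvalues of both graphs lie in $[-2\epsilon,2\epsilon]$. Suppose that $\|M\|\le1/2$ for both networks. Their outputs from a common initial state agree for $k<n$, and afterwards differ by at most $2^{1-n}\|\bg\|\|\x_0\|$. Distinguishing them in the presence of arbitrary errors thus requires $\Omega(n)$ correct bits.

\section{Conclusion}\label{sec:conc}

For generic identical agents of order at least two, a network with four or more distinct observable eigenvalues reveals them, up to an affine map, in one scalar trajectory. No model of the agents is needed. Under Assumption~\ref{ass:L}, and outside an exponentially small set of bounded parameters, the computation takes polynomial time and polynomially many bits per sample. It remains open whether the precision can be brought close to that needed to compute the poles themselves, and whether Theorem~\ref{thm:struct} has an efficient counterpart.

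\appendix
\section{Proofs}

We write $\poly$ for a polynomial in $L$ with absolute coefficients, which may change from one occurrence to the next. Every fixed instance satisfies Assumption~\ref{ass:L} for large $L$, so the lemmas below also serve for the qualitative statements.

\subsection{Nondegeneracy and Proof of Lemma~\ref{lem:poles}}\label{app:poles}

Let $E\coloneqq\e_1\e_1^\T\in\R^{d\times d}$, and write
\[
\det(zI_d-A-tE-\lambda_iK)=P_i(z)-tP_i^-(z).
\]
Here $P_i=P(\cdot,\lambda_i)$, and $P_i^-$ is monic of degree $d-1$. Let $D_i(t)$ be the discriminant of this polynomial in $z$. It has degree at most $2d-2$. Discriminants and resultants in $t$ are taken with this formal degree.

\begin{lem}\label{lem:nondeg}
Let $m,d\ge2$, and let Assumption~\ref{ass:L} hold. For distinct indices $i,j,k,l$, each of the following is a polynomial in $\theta$ of degree at most $\poly$. Each has modulus at least $2^{-\poly}$ at some complex point whose entries have modulus at most $2^{\poly}$:
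\begin{enumerate}
\item[(a)] $\det Y_{n_od}$;
\item[(b)] $\tr K$, the discriminant of $P_i$, and the resultant of $P_i$ and $P_j$;
\item[(c)] the product of the $d^2$ values taken by $\Delta(\Z_i,\Z_j,\Z_k,\Z_l)$ after one root of $P_i$ is exchanged with one root of $P_j$;
\item[(d)] the resultant of $P_i$ and $P_i^-$, the coefficient of $t^{2d-2}$ in $D_i$, the discriminant of $D_i$, and the resultant of $D_i$ and $D_j$.
\end{enumerate}
The polynomials in (d) do not depend on $A_{11}$.
\end{lem}
\begin{pf}
The product in (c) is symmetric in the roots of each block, so it is a polynomial in $\theta$. The degree bounds are immediate. A change of $A_{11}$ translates $t$, which gives the last assertion. Couplings of rank one are available for every $r$, by padding $B$ and $C$ with zero columns. Let $A_0\coloneqq\sum_{a<d}\e_a\e_{a+1}^\T$.

For (a), choose $\bm\xi$ with $\|\bm\xi\|\le2^L$ such that $\bc^\T G^a\bm\xi$ is $0$ for $a<n_o-1$ and $1$ for $a=n_o-1$. Take $A=A_0$, $K=\e_d\e_1^\T$, $\bg=\e_1$ and $\x_0=\bm\xi\otimes\e_d$. Then $M^{ad+b}\x_0=G^a\bm\xi\otimes\e_{d-b}$ for $0\le b<d$. The first nonzero output is $y[n_od-1]=1$, so $\det Y_{n_od}=\pm1$.

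For the first two polynomials in (b), take $K=E$, and then $A=\diag(1,\dots,d)$ with $K=0$. For the third, and for (c), take $A=A_0+\e_d\e_1^\T$ and $K=\e_d\e_{d-1}^\T$. Then
\[
P(z,\lambda)=z^d-\lambda z^{d-2}-1,
\]
and the resultant of $P_i$ and $P_j$ is $\pm(\lambda_i-\lambda_j)^d$. All block sums vanish, and $p_2(\Z_l)-p_2(\Z_k)=2(\lambda_l-\lambda_k)$. Exchanging two roots with difference $w$ gives the sums $w,-w,0,0$, and hence $\Delta=4w^3(\lambda_l-\lambda_k)$. The product in (c) is therefore $\pm(4(\lambda_l-\lambda_k))^{d^2}(\lambda_i-\lambda_j)^{3d}$.

Each polynomial in (d) is an integer polynomial in the entries of
\[
X\coloneqq A+\lambda_iK,\qquad B'\coloneqq(\lambda_j-\lambda_i)B,\qquad C.
\]
We check that it is nonzero. For $a\ge2$ put $X_{aa}=a$, $X_{1a}=1$ and $X_{a1}=-\epsilon$, and let the other entries of $X$ vanish. Then
\[
\frac{P_i(z)}{P_i^-(z)}=z+\epsilon\sum_{a=2}^d\frac1{z-a},
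\]
so $P_i$ and $P_i^-$ are coprime. For small $\epsilon>0$, this function has the $2d-2$ distinct critical values $a\pm2\sqrt\epsilon+O(\epsilon)$. These are exactly the roots of $D_i$, which thus has full degree and simple roots. If $B'C^\T$ is a large multiple of $E$, then $D_j$ is a distant translate of $D_i$, and their resultant is nonzero.

By Cauchy's estimate, a nonzero integer polynomial has modulus at least $1$ somewhere on the unit polydisc. The corresponding $B=B'/(\lambda_j-\lambda_i)$ and $A=X-\lambda_iBC^\T$ have entries of modulus at most $2^{\poly}$. \qed
\end{pf}

To prove Lemma~\ref{lem:poles}, let $\mathcal W$ be the span of the rows $\bc^\T G^k$. The space $\mathcal W\otimes\R^{1\times d}$ contains $(\bc\otimes\bg)^\T$ and is invariant under right multiplication by $M$. Triangularizing $G$ on $\mathcal W$ over $\C$ shows that this action has characteristic polynomial $\chi$. Thus $(\bc\otimes\bg)^\T\chi(M)=0$, and $y$ satisfies the recurrence defined by $\chi$. In particular, $\det Y_k=0$ for $k>n_od$. The remaining assertions follow from parts (a) and (b). \qed

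\subsection{Proof of Theorem~\ref{thm:id}}\label{app:id}

Suppose that the polynomials in Lemma~\ref{lem:nondeg}(d) are nonzero at $\theta$. Then $\prod_iD_i$ has $b\coloneqq m(2d-2)$ distinct roots $t_1,\dots,t_b$, which we call \emph{branch points}.

\begin{lem}\label{lem:mono}
Take loops based at a point $t_0$ that generate the fundamental group of $\C\setminus\{t_1,\dots,t_b\}$, each freely homotopic to a small circle around one branch point. Continuation of the roots of the polynomials $P_i-tP_i^-$ along each loop exchanges two roots of one block and fixes all other roots. These transpositions form a connected graph on each block.
\end{lem}
\begin{pf}
Block $i$ is the fiber over $t$ of the rational function $P_i/P_i^-$, which has degree $d$. This function has $2d-2$ critical points with multiplicity, and $2d-2$ distinct critical values, namely the roots of $D_i$. Each of these therefore has a transposition as its monodromy, and is a regular value for the other blocks. The monodromy is transitive on each block, because a sphere with finitely many punctures is connected. \qed
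\end{pf}

Let $\mathcal U$ be the connected, dense set of complex $(A,B,C)$ for which every $P_i$ has simple roots. Let $\mathcal V\to\mathcal U$ be the covering whose points also carry an ordering of each block. By Lemma~\ref{lem:mono}, its monodromy contains all permutations within blocks, so $\mathcal V$ is a connected complex manifold.

Suppose that a polynomial in the ordered roots is nonzero for some complex agent and some ordering, where repeated roots are allowed. By continuity of roots, it is not identically zero on $\mathcal V$, and hence not on any open subset of $\mathcal V$. Its product over all orderings is then a nonzero polynomial in $(A,B,C)$. So it is generically nonzero for every ordering.

There are finitely many partitions of the $md$ labels. It therefore suffices to fix one with parts of size $2\le d'\le d$, other than the partition into blocks, and to find one agent and one ordering for which some $\Delta$ is nonzero. Choose $a$ such that all $x_i\coloneqq a+\lambda_i$ are nonzero, and take $K=E$. Subtracting the third column of \eqref{eq:Delta} from the fourth gives the following criterion: $\Delta\neq0$ if one part has $p_2\ne p_1^2$, while the other three have $p_2=p_1^2$ and distinct sums.

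\emph{Case 1: some part $\mathcal S$ meets two blocks $i$ and $j$.} Form the bipartite multigraph whose vertices are the blocks and the parts, and whose edges are the labels. Blocks have degree $d$, and parts have degree $d'\le d$. By K\H{o}nig's theorem, the edges split into $d$ matchings, and each of these covers all blocks. We may thus mark one label in each block, no two in the same part, with the mark of block $j$ in $\mathcal S$. Now move the mark of block $i$ to a label of that block in $\mathcal S$.

Take $A=aE$. Block $k$ is $(x_k,0,\dots,0)$, and we give $x_k$ to its marked label. The part $\mathcal S$ has $p_2-p_1^2=-2x_ix_j\ne0$. The part that lost a mark has $p_1=p_2=0$. Since $m\ge4$, two further parts have exactly one mark each, and so have $(p_1,p_2)=(x_k,x_k^2)$ and $(x_l,x_l^2)$. The criterion applies.

\emph{Case 2: every part lies in one block.} Each block then contains at least two parts. Take $A=\diag(a,1,0,\dots,0)$, so that block $k$ is $(x_k,1,0,\dots,0)$. Put $x_1$ and $1$ in the same part of block $1$, and put $x_k$ and $1$ in different parts for $k=2,3,4$. The criterion applies to the parts containing $x_1,\dots,x_4$.

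Together with \eqref{eq:rel} and Lemma~\ref{lem:poles}, this proves the theorem. \qed

\subsection{Continuation of Approximate Relations}\label{app:prop}

Let $\mathcal Q_H$ be the set of integer polynomials of degree at most four in $N$ variables with $\|Q\|\le H$. It is invariant under permutations of the variables and has at most $(2H+1)^q$ elements.

\begin{lem}\label{lem:prop}
Let Assumption~\ref{ass:L} hold. Fix all entries of $(A,B,C)$ other than $A_{11}$ in $[-2^L,2^L]$, so that the polynomials in Lemma~\ref{lem:nondeg}(d) have modulus at least $2^{-\poly}$. Let $1\le H\le2^{\poly}$ and $2^{-\poly}\le\vartheta,\delta\le1$. There is $\varepsilon\ge2^{-\poly}$, depending only on $L$ and these bounds, such that the following holds for all $A_{11}\in[-2^L,2^L]$ outside a set of measure at most $\delta$. If $\z$ lists the poles, then the pairs $\{u,u'\}$ satisfying
\[
|Q(\z)|\le\varepsilon\ \Longrightarrow\ |Q(\z^{uu'})|\le\vartheta\qquad\text{for all }Q\in\mathcal Q_H
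\]
induce a connected graph on each block.
\end{lem}
\begin{pf}
Translate the variable $t$ of Appendix~\ref{app:poles} so that $t=A_{11}$. The coefficients of $\prod_iD_i$ are at most $2^{\poly}$ in modulus, while its leading coefficient and discriminant are at least $2^{-\poly}$. Hence there is $R$ with $2^L\le R\le2^{\poly}$ such that the branch points satisfy $|t_j|\le R$ and are at least $1/R$ apart. Put
\[
\Omega\coloneqq\{|t|\le5R\},\quad g\coloneqq\frac1{8b^2R},\quad\rho\coloneqq\frac{\min(g,\delta)}{120\,bR}.
\]
Two more numbers $\eta,h\in(0,1)$ will be chosen in this order. No occurrence of $\poly$ depends on either of them before it is chosen.

\emph{Step 1: single-valued Wronskian norms.} Let $\z(t)$ be a local holomorphic branch of the poles, and put $\bv(t)\coloneqq\bv(\z(t))$. On every branch,
\begin{equation}\label{eq:v}
1\le\|\bv(t)\|\le2^{\poly}(1+|t|)^4 .
\end{equation}
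With $\omega(t)\coloneqq\prod_j(t-t_j)$, define
\[
\bw_j\coloneqq\omega^{j+1}\bv^{(j)},\qquad\phi_k\coloneqq\|\bw_0\wedge\dots\wedge\bw_{k-1}\|.
\]
Thus $\phi_0=1$ and $\phi_{q+1}=0$. Continuation along a loop applies the same coordinate permutation to all $\bw_j$, so each $\phi_k$ is single-valued.

Apply Cauchy's estimate on the disc of radius $\min(1,\min_j|t-t_j|)$ about $t$. The ratio of $|\omega(t)|$ to this radius is at most $(R+|t|)^b$. For $j<q$, it follows that $\bw_j\to0$ at the branch points and that
\begin{equation}\label{eq:w}
\|\bw_j(t)\|\le2^{\poly}(1+|t|)^{bq+4}.
\end{equation}
Therefore, for $1\le k\le q$, the function $\phi_k$ is continuous on $\C$, and $\log\phi_k$ is subharmonic on $\C$ or identically $-\infty$. At infinity, $\log\phi_k\le\kappa\log|t|+O(1)$, where $\kappa\coloneqq q(bq+4)$.

Let $S_k\coloneqq\max_\Omega\phi_k$. Since $\omega$ is monic, $S_1\ge1=S_0$. From now on, let $k\ge1$ be the least index with
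\begin{equation}\label{eq:gap}
S_{k+1}S_{k-1}\le\eta S_k^2 .
\end{equation}
Then $k\le q$. By minimality, $S_{j+1}/S_j\ge\eta^j$ for $j<k$, and so $S_k\ge\eta^{q^2}$.

\emph{Step 2: the set where $\phi_k$ is small.} Consider the compact set $\mathcal F_0\coloneqq\{t\in\Omega:\phi_k(t)\le\rho^\kappa S_k\}$. We claim that its logarithmic capacity is at most $10R\rho$. We may assume that the capacity is positive. With $\mu$ the equilibrium measure of $\mathcal F_0$, the function
\[
\Gamma(t)\coloneqq\int\log|t-\zeta|\,d\mu(\zeta)-\log\capa\mathcal F_0
\]
is nonnegative, is harmonic off $\mathcal F_0$, and equals $\log|t|+O(1)$ at infinity. The maximum principle gives $\log\phi_k-\kappa\Gamma\le\log(\rho^\kappa S_k)$ off $\mathcal F_0$. At a point of $\Omega$ where $\phi_k=S_k$, we obtain
\[
\log(1/\rho)\le\Gamma\le\log(10R/\capa\mathcal F_0),
\]
which proves the claim.

Let $\mathcal F$ be the union of $\mathcal F_0$ and the closed discs of radius $\rho$ about the branch points. An orthogonal projection of a compact set onto a line has length at most four times the capacity of the set \citep[Theorems~5.3.1 and~5.3.2]{Ransford95}. Hence the image of $\mathcal F$ under any real linear functional of norm at most $\sqrt2$ has length at most
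\begin{equation}\label{eq:proj}
60\,bR\rho=\tfrac12\min(g,\delta).
\end{equation}

\emph{Step 3: short loops avoiding $\mathcal F$.} Consider the functionals $\ell(t)\coloneqq\operatorname{Re}t+\beta\operatorname{Im}t$, with $\beta\in[0,1]$. For two branch points, the set of $\beta$ with $|\ell(t_j-t_l)|<g$ is empty if $|\operatorname{Im}(t_j-t_l)|<1/(4R)$. Otherwise it has length at most $8gR=b^{-2}$. We can thus fix $\beta$ so that the numbers $\ell(t_j)$ are at least $g$ apart.

By \eqref{eq:proj}, there are $b+1$ lines of the form $\ell=\text{const}\in[-2R,2R]$ that miss $\mathcal F$, with exactly one branch point between consecutive lines. There are also two horizontal lines missing $\mathcal F$, at heights in $(R,2R)$ and $(-2R,-R)$. These lines bound a row of $b$ parallelograms in $\Omega$, each containing one branch point.

Discard the real values $t_0\in\ell(\mathcal F)$, which have measure at most $\delta/2$. From any other $t_0\in[-2^L,2^L]$, follow the line $\ell=t_0$ to the upper horizontal line, follow that line to one of the parallelograms, go around it, and return the same way. These $b$ loops lie in $\Omega\setminus\mathcal F$, have length at most $40R$, and satisfy the hypotheses of Lemma~\ref{lem:mono}. It suffices to prove the implication for the transposition $\{u,u'\}$ of each loop.

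\emph{Step 4: an almost constant subspace.} For $t\in\Omega\setminus\mathcal F$ and $j\le k$, let $\mathcal E_j(t)$ be the span of $\bv,\dots,\bv^{(j-1)}$. The matrix $W\coloneqq[\bv,\dots,\bv^{(k-1)}]$ has full column rank. Let $W^+$ be its pseudoinverse, so that $\Pi\coloneqq WW^+$ is the orthogonal projection onto $\mathcal E_k$. Along a path of unit speed, $\dot\Pi$ is the sum of $(I-\Pi)\dot WW^+$ and its adjoint. Only the last column of $(I-\Pi)\dot W$ can be nonzero, and its norm is $\dist(\bv^{(k)},\mathcal E_k)$. The last row of $W^+$ has norm $1/\dist(\bv^{(k-1)},\mathcal E_{k-1})$. Since $\phi_{j+1}/\phi_j=|\omega|^{j+1}\dist(\bv^{(j)},\mathcal E_j)$, inequality \eqref{eq:gap} gives
\[
\|\dot\Pi\|\le\frac{2\,\phi_{k+1}\phi_{k-1}}{|\omega|\,\phi_k^2}\le2\eta\rho^{-b-2\kappa}.
\]

Put $\z=\z(t_0)$. After continuation along one of our loops, $\bv(\z^{uu'})$ lies in the range of the continued projection. By \eqref{eq:v},
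\[
\|(I-\Pi(t_0))\,\bv(\z^{uu'})\|\le80R\,\eta\,\rho^{-b-2\kappa}\,2^{\poly}.
\]
We now fix $\eta\ge2^{-\poly}$ so that the right side is at most $\vartheta/(2H)$.

Expand $\Pi(t_0)\bv(\z^{uu'})$ in the basis $\bw_0(t_0),\dots,\bw_{k-1}(t_0)$. We have $\phi_k(t_0)\ge\rho^\kappa\eta^{q^2}\ge2^{-\poly}$. By Cramer's rule and \eqref{eq:w}, the coefficients are thus at most $2^{\poly}$ in modulus. For $Q\in\mathcal Q_H$, put $f_Q(t)\coloneqq Q(\z(t))$. Since $Q^\T\bw_j=\omega^{j+1}f_Q^{(j)}$, we conclude that
\begin{equation}\label{eq:jet}
|Q(\z^{uu'})|\le\frac\vartheta2+2^{\poly}\max_{j<q}|f_Q^{(j)}(t_0)| .
\end{equation}

\emph{Step 5: small values usually give small derivatives.} Divide $[-2^L,2^L]$ into intervals of length $h\le\rho/4$, where $h$ is a power of two. We need only consider intervals $\mathcal I$ that contain a point outside $\mathcal F$. The complex $\rho/2$-neighborhood of such an interval contains no branch point, and we fix a branch $\z(t)$ on it. The choice is immaterial, because $\mathcal Q_H$ is invariant under permutations.

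Let $\delta_1\coloneqq\delta/(2^{L+2}|\mathcal Q_H|)$, so that $\delta_1\ge2^{-\poly}$. For each $\mathcal I$ and each $Q\in\mathcal Q_H$, discard the set
\[
\mathcal I_Q\coloneqq\{t\in\mathcal I:|f_Q(t)|\le h^q\}
\]
if its measure is less than $\delta_1h$. The total measure discarded in this step is at most $\delta/2$.

Suppose that $t_0\in\mathcal I$ has not been discarded and that $|f_Q(t_0)|\le h^q$. Then $\mathcal I_Q$ has measure at least $\delta_1h$. Let $\tilde f$ be the Taylor polynomial of $f_Q$ at $t_0$ of degree $q-1$. By Cauchy's estimate,
\[
|f_Q-\tilde f|\le2^{\poly}H(2h/\rho)^q\le2^{\poly}h^q\quad\text{on }\mathcal I .
\]
Thus $|\tilde f|\le2^{\poly}h^q$ on $\mathcal I_Q$. The Remez inequality extends this bound to $\mathcal I$ at the cost of a factor $(4/\delta_1)^q\le2^{\poly}$. For $j<q$, Markov's inequality now yields
\[
|f_Q^{(j)}(t_0)|=|\tilde f^{(j)}(t_0)|\le(2q^2/h)^j\,2^{\poly}h^q\le2^{\poly}h .
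\]
Fix $h\ge2^{-\poly}$ so that the last term of \eqref{eq:jet} is at most $\vartheta/2$, and take $\varepsilon\coloneqq h^q$. \qed
\end{pf}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\emph{The exceptional set.} Let $f$ be a complex polynomial of degree $D$ in $p$ variables, and let $\mathcal S$ be a subset of a real cube $[-R_0,R_0]^p$ with relative measure $\alpha>0$. The inequality of \citet{Brudnyi73} bounds $|f|$ on the cube by $(4p/\alpha)^D\sup_{\mathcal S}|f|$. Bernstein's growth estimate, applied to one variable at a time, then gives
\[
|f|\le(4p\,3^p/\alpha)^D\sup_{\mathcal S}|f|
\]
on the complex polydisc of radius $R_0$. We apply this to the sublevel sets of the $O(m^4)$ polynomials in Lemma~\ref{lem:nondeg}, with $p,D\le\poly$, $R_0=2^{\poly}$ and $\alpha=2^{-\poly}$. Outside a set of measure at most $2^{-L-1}$, all of them have modulus at least $2^{-\poly}$ on the parameter cube.

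Each factor in Lemma~\ref{lem:nondeg}(c) is at most $2^{\poly}$ in modulus. Outside the same set, each factor therefore has modulus at least some $\vartheta_0\ge2^{-\poly}$. Put $H\coloneqq2^q\cdot42N^4$, and choose $a_1$ so that $\vartheta\le\vartheta_0/(4qH^q)$ for all $N\le L$.

Now apply Lemma~\ref{lem:prop} on the lines parallel to the $A_{11}$ axis, with $\delta$ equal to $2^{-L-1}$ divided by the volume of the parameter cube. The set on which its conclusion fails is semialgebraic, so Fubini's theorem applies. The conclusion thus holds after we remove a further set of measure at most $2^{-L-1}$. With the resulting $\varepsilon$, choose $a_2$ so that $\Lambda\ge4qH/\varepsilon$. Fix $\theta$ outside both sets.

\emph{The poles.} The samples are at most $2^{\poly}$ in modulus, $|\det Y_{n_od}|\ge2^{-\poly}$, and $\det Y_k=0$ for $k>n_od$. For large $a_3$, comparing the computed determinants with a threshold therefore identifies $n_od$. Cramer's rule gives the coefficients of $\chi$ with error at most $2^{\poly-L^{a_3}}$. The roots of a monic polynomial of degree at most $L$, with coefficients bounded by $2^{\poly}$, are H\"older continuous in the coefficients, with exponent $1/L$ and constant $2^{\poly}$. They can be approximated in time polynomial in the degree and the number of bits \citep{Schonhage82}. By Lemma~\ref{lem:nondeg}(b), distinct poles are at least $2^{-\poly}$ apart. Merging nearby roots thus gives the $N$ poles to any prescribed accuracy $2^{-\poly}$, once $a_3$ is large enough. We choose $a_3$ last, so that this accuracy suffices for all evaluations in the algorithm.

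\emph{The relations.} A reduced basis satisfies $\|\bb_j\|\le2^{(J-1)/2}\|\bb_J^*\|\le H$ for $j\le J$, and is computed in polynomial time \citep{LLL82}. Hence $Q_j\in\mathcal Q_H$. The last two entries of $\bb_j$ differ from the real and imaginary parts of $\Lambda Q_j(\z)$ by at most $\sqrt q\,H$. Consequently,
\begin{equation}\label{eq:small}
|Q_j(\z)|\le4qH/\Lambda\le\varepsilon .
\end{equation}

Regard any relation \eqref{eq:rel} as an integer polynomial $\Delta$ of degree four in $\z$. The absolute values of its coefficients sum to at most $24d^4$. Since $\Delta(\z)=0$, the corresponding lattice vector has length at most $24\sqrt3\,d^4\le42N^4$. A lattice vector whose last nonzero coordinate in the reduced basis has index $j$ has length at least $\|\bb_j^*\|$. It follows that $J$ exists and that
\begin{equation}\label{eq:span}
\Delta=\sum_{j\le J}n_jQ_j,\qquad n_j\in\mathbb Z,\quad|n_j|\le H^q .
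\end{equation}
The bound on $n_j$ follows from Cramer's rule, because the Gram determinant of $\bb_1,\dots,\bb_J$ is a positive integer.

\emph{The symmetries.} Suppose that $z_u$ and $z_{u'}$ lie in different blocks. As $m\ge4$, we may form $\Delta$ from these two blocks and two others. Then $|\Delta(\z^{uu'})|\ge\vartheta_0$, so \eqref{eq:span} gives $|Q_j(\z^{uu'})|\ge4\vartheta$ for some $j$. Such a pair is not joined. On the other hand, by \eqref{eq:small} and Lemma~\ref{lem:prop}, the pairs with $|Q_j(\z^{uu'})|\le\vartheta$ for all $j$ connect each block, and all these pairs are joined. The components are therefore exactly the blocks.

Finally, $|s_j-s_k|=|\tr K|\,|\lambda_j-\lambda_k|\ge2^{-\poly}$, so the ratios are also obtained to the stated accuracy. All numbers have polynomially many bits and $q\le(L+4)^4$, which gives the running time. \qed

\subsection{Proof of Theorem~\ref{thm:struct}}\label{app:struct}

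Put $\tilde P(z,\mu)\coloneqq\det(zI_d-A'-\mu K')$. Let $\mathbb F_0$ be the field in the statement, and let $\mathbb F_1$ be obtained from it by adjoining the coefficients of $\tilde P$. Since $\tilde P$ is monic in $z$ and has total degree $d$, the transcendence degree of $\mathbb F_1$ over $\mathbb F_0$ is at most $D\coloneqq d(d+3)/2$. The $\lambda_i$ therefore have transcendence degree at least $m-1-D$ over $\mathbb F_1$.

Match the roots of the two products, with multiplicity. This defines a $d$-regular bipartite multigraph between the indices $i$ and $l$. By admissibility, if $P(z,\lambda)=0$, then each of $z$ and $\lambda$ is algebraic over the field generated by the other and $\mathbb F_0$. The same holds for $\tilde P$ over $\mathbb F_1$. Hence all $\lambda_i$ and $\mu_l$ in one component generate fields with the same algebraic closure over $\mathbb F_1$. At least $m-1-D$ components must consist of numbers transcendental over $\mathbb F_1$. Since $2(m-1-D)>m$, one of these components has a single vertex on each side. Thus $P(\cdot,\lambda_i)=\tilde P(\cdot,\mu_l)$ for some $\lambda_i$ and $\mu_l$ transcendental over $\mathbb F_1$.

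In characteristic zero, an injective polynomial curve is birational onto its image, over any field containing its coefficients. The coefficients of this common polynomial therefore generate both $\mathbb F_1(\lambda_i)$ and $\mathbb F_1(\mu_l)$. It follows that $\lambda_i=\Theta(\mu_l)$ for a M\"obius map $\Theta$ over $\mathbb F_1$, and that $P(z,\Theta(\mu))=\tilde P(z,\mu)$ identically. Since $P$ is nonconstant in $\lambda$ and $\tilde P$ is a polynomial, $\Theta$ has no finite pole. So $\Theta$ is affine.

Every competing block is now the set of roots of some $P(\cdot,\Theta(\mu_l))$. If it met both $\Z_i$ and $\Z_j$, then $\mathbb F_0(\lambda_i)$ and $\mathbb F_0(\lambda_j)$ would have the same algebraic closure. The hypothesis excludes this for $i\ne j$. By regularity, every component has one vertex on each side. After reordering, $P(\cdot,\lambda_i)=P(\cdot,\Theta(\mu_i))$ for all $i$, and injectivity gives $\lambda_i=\Theta(\mu_i)$. \qed

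\subsection{Proofs of Corollaries~\ref{cor:ct} and~\ref{cor:nl}}\label{app:ct}

Let $\zeta_1,\dots,\zeta_{n_od}$ be the roots of $\chi$, with multiplicity. The samples satisfy the recurrence with roots $e^{\tau\zeta_a}$. Consider the bilinear form
\[
(f_1,f_2)\mapsto(\bc\otimes\bg)^\T f_1(M)f_2(M)\x_0
\]
on entire functions modulo $\chi$. The matrix $Y_{n_od}$ is its Gram matrix for the functions $z^k$, and the sampled Hankel matrix is its Gram matrix for the functions $e^{k\tau z}$, where $0\le k<n_od$. The transition matrix has determinant
\[
\prod_{a<b}\frac{e^{\tau\zeta_a}-e^{\tau\zeta_b}}{\zeta_a-\zeta_b}.
\]
For distinct roots this is a ratio of Vandermonde determinants, and in general it holds by continuity. No factor vanishes if $\tau|\operatorname{Im}\zeta_a|<\pi$ for all $a$. Each factor is the average of $\tau e^{\tau z}$ over a segment, so if $\tau\|M\|\le1$ its modulus is at least $\tau e^{-1}\cos1$. The bounds on the Hankel determinant and on the separation of roots thus persist, and the principal logarithm recovers the poles. The rest of both proofs is unchanged. This proves Corollary~\ref{cor:ct}.

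Under the hypotheses of Corollary~\ref{cor:nl}, $M$ has spectrum $\Z$ and is generically diagonalizable. A resonance is an identity $z_u=\sum_{u'}k_{u'}z_{u'}$ with nonnegative integers $k_{u'}$ whose sum $|k|$ is at least two. Replacing $A$ by $A+aI_d$ changes the difference of the two sides by $(1-|k|)a$. The product of this difference over all orderings is therefore a nonzero polynomial in $(A,B,C)$. There are countably many resonances, so almost every agent has none.

By Poincar\'e's theorem \citep[Ch.~5]{Arnold88}, an analytic vector field with a nonresonant Hurwitz linear part is locally conjugate to it, by an analytic map tangent to the identity. For large $t$, the output is thus an absolutely convergent sum of exponentials, whose exponents are nonempty sums of poles. Only finitely many exponents lie in any right half-plane, so $y$ determines the set $\mathcal X$ of exponents with nonzero coefficient. By nonresonance, the coefficient of $e^{z_ut}$ comes only from the linear part of the output. By Lemma~\ref{lem:poles}, for almost every $(A,B,C,\bg)$ it is a nonzero linear function of the linearizing coordinates. The flow preserves null sets, so $\Z\subseteq\mathcal X$ for almost every initial state in the basin. Then $\Z$ is exactly the set of elements of $\mathcal X$ that are not sums of two or more elements of $\mathcal X$, and Theorem~\ref{thm:id} gives the blocks. \qed

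\subsection{Proof of Proposition~\ref{prop:three}}\label{app:three}

Order the eigenvalues so that $\lambda_1+\lambda_2\ne2\lambda_3$. Take $K=E$ and a generic real diagonal $A$, so that each block has $d$ simple real roots. Exchange $A_{11}+\lambda_1\in\Z_1$ with $A_{22}\in\Z_2$, and put $w\coloneqq A_{22}-A_{11}-\lambda_1$. The resulting collections $\Z_1',\Z_2',\Z_3'$ have sums $(\mu_1,\mu_2,\mu_3)=(s_1+w,s_2-w,s_3)$. The ratio
\[
\frac{\mu_1-\mu_3}{\mu_2-\mu_3}=\frac{\lambda_1-\lambda_3+w}{\lambda_2-\lambda_3-w}
\]
is nonconstant in $w$. For generic $w$, the $\mu_l$ are therefore distinct and are not an affine image of the $\lambda_i$ in any order. These properties persist in a neighborhood of $(A,B,C)$. On a nonempty open subset of it, all $3d$ poles are also distinct.

Write $\mu_3=(1-\alpha)\mu_1+\alpha\mu_2$, where $\alpha\ne0,1$. Let $X_1$ be lower triangular with diagonal $\Z_1'$, and let $X_2$ be upper triangular with diagonal $\Z_2'$. The matrix $(1-\alpha)X_1+\alpha X_2$ has a prescribed diagonal with sum $\mu_3$, and its other entries are free. A real matrix with prescribed real diagonal and real eigenvalues exists whenever their sums agree \citep{Mirsky58}. We may thus give this matrix the spectrum $\Z_3'$.

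Put $K'\coloneqq(X_2-X_1)/(\mu_2-\mu_1)$, $A'\coloneqq X_1-\mu_1K'$ and $G'\coloneqq\diag(\mu_1,\mu_2,\mu_3)$. The matrix $I_3\otimes A'+G'\otimes K'$ has the simple spectrum $\Z$, and it is observable through $(1,1,1)^\T\otimes\bg'$ for generic $\bg'$. Since $y$ is a real linear combination of the sequences $z^k$ with $z\in\Z$, a suitable initial state reproduces it. \qed

\end{document}
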